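# The Exact Limit of Convexification for Fleets of Nonlinear Systems Under Convex State Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This article determines how accurately $N$ copies of a fixed nonlinear vehicle can be optimized in polynomial time when they are coupled by convex Lipschitz costs and state constraints. The vehicle has a compact control set and locally Lipschitz, efficiently computable dynamics of linear growth. Let $\Lambda$ be the Hausdorff distance between its set of output trajectories and the convex hull of that set. Convexification followed by tracking attains accuracy $\Lambda+\epsilon$ in time polynomial in $N$ and $1/\epsilon$. Every accuracy below $\Lambda$ is NP-hard, already for sparse linear state constraints, and takes exponentially many queries if the constraint is given by an oracle. If the output is the full state, then $\Lambda=0$ for all boxes of initial states exactly when the convexified velocity set has the form $M(t)x+W(t)$. In this sense, the class convexified by Lee, Deka, and Tomlin cannot be enlarged unless P = NP. For a Dubins car with enough time for a half-turn, $\Lambda$ lies between $\sqrt2$ and $18$ turning radii.**

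*Index Terms*—**Computational complexity, multivehicle systems, nonlinear control systems, optimal control.**

## I. INTRODUCTION

This article concerns state-constrained optimal control problems (OCPs) whose dimension is high because they involve many vehicles. Table I compares the available guarantees. Hamilton–Jacobi (HJ) analysis [2] finds global optima for general dynamics, at a cost that grows exponentially with the number of vehicles. Successive convexification [3] scales well, but its guarantees are local. Lossless convexification [4] is scalable and global, for linear dynamics. Lee, Deka, and Tomlin [1] obtain a convex program for dynamics of the form $M(t)x+\varphi(t,a)$, where $\varphi$ and the control set may be nonconvex, and they demonstrate it on a formation of four vehicles.

These scalable global methods require dynamics that is affine in the state. Most vehicle models are not, which raises two questions. Can another method handle a larger class of dynamics? If a vehicle cannot be handled exactly, what is the best accuracy that a scalable method can guarantee?

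We answer both questions for fleets of identical vehicles with convex coupling. Each vehicle model has a threshold $\Lambda$, which measures how far its set of output trajectories is from being convex. A convexification algorithm attains this threshold, and no polynomial-time algorithm passes it unless P = NP.

TABLE I
GUARANTEES FOR FLEETS OF $N$ VEHICLES

| method or result | dynamics | coupling | guarantee |
|---|---|---|---|
| HJ analysis [2] | general | general | global, exponential in $N$ |
| convexified OCP [1] | affine in $x$ | convex | global, convex program |
| aggregative methods [5], [6] | general | through averages | gap vanishes as $N\to\infty$ |
| Theorem 1 | general | convex | accuracy $\Lambda+\epsilon$ in polynomial time |
| Theorem 2 | general | sparse, linear | accuracy below $\Lambda$ is NP-hard |

The ingredients of our algorithm are known. Convex hulls of trajectories underlie occupation-measure relaxations [7], [8], including recent ones for swarms [9]. Planning with a simpler model and then tracking the plan is the approach of [10] and of [1, Algorithm 2]. The distance from a set to its convex hull is a classical measure of nonconvexity [11]. For coupling through a few averages, Shapley–Folkman estimates show that nonconvexity disappears in large fleets [5], [6]. Our main contribution is a lower bound that matches the algorithm under general convex coupling.

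Earlier lower bounds in control, such as those in [12], [13], concern classes of systems and construct a hard system within the class. Here the vehicle is prescribed, and only the convex coupling is constructed. The closest results that we know come from constraint satisfaction. Bodirsky, Jonsson, and von Oertzen [14] showed that linear feasibility becomes NP-hard when it is extended by any semialgebraic relation that is not essentially convex. Austrin, Guruswami, and Håstad [15] found the sharp rounding threshold for a Boolean problem. Raghavendra [16] converted semidefinite integrality gaps into hardness under the Unique Games Conjecture. Like [15], our reduction uses label cover and the long code [17]. It must also work for arbitrary sets of trajectories and for constraints that act at each time separately.

The contributions are the following.

1) We identify the exact polynomial-time accuracy threshold of each vehicle model (Theorems 1 and 2).
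2) For problems with a stage cost and no state constraint, we show that every convexification gap produces an NP-hard gap of the same size (Theorem 3).
3) For full-state or position outputs, we characterize the vehicles whose threshold is zero (Theorem 4).

Section II states the problem. Section III presents and proves the threshold theorems, and Section IV analyzes when $\Lambda=0$. Section V treats three vehicles, and Section VI concludes.

We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ and $|\cdot|_2$ for the $\ell_1$ and Euclidean norms, and $\|y\|=\max_{t\in[0,T]}|y(t)|$. Distances use $|\cdot|$ for vectors and $\|\cdot\|$ for curves. Bold letters stack one vector for each vehicle, as in $\mathbf y=(y_1,\dots,y_N)$, and $[m]=\{1,\dots,m\}$.

## II. STATE-CONSTRAINED FLEET OCP

A *vehicle* is a control system

$$\dot x(t)=f(t,x(t),\alpha(t)),\quad y(t)=h(x(t)),\quad x(0)\in X_0, \tag{1}$$

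on $[0,T]$, with state in $\mathbb R^n$, output in $\mathbb R^p$, and measurable control $\alpha:[0,T]\to A$. The vehicle is fixed and is not part of the input of an algorithm.

*Assumption 1 (Regularity and computability):*

A1. The set $A$ is a compact subset of a Euclidean space, $T$ is rational, and $X_0$ is a box with rational corners, possibly a single point.

A2. The maps $f$ and $h$ are locally Lipschitz, and $|f(t,x,a)|\le C(1+|x|)$ for some $C$.

A3. On bounded sets, $f$ and $h$ can be evaluated to accuracy $\delta$ in time polynomial in $1/\delta$ and the length of the argument. A $\delta$-net of $A$ consisting of rational points of $A$ can be listed in time polynomial in $1/\delta$.

Let $\mathcal S$ be the uniform closure of the set of outputs of (1). By the Filippov–Ważewski theorem [18], $\mathcal S$ is the set of outputs of

$$\dot x(t)\in F(t,x(t)):=\operatorname{co}f(t,x(t),A),\quad x(0)\in X_0. \tag{2}$$

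This is the convexified dynamics of [1]. The set $\mathcal S$ and its closed convex hull $\overline{\operatorname{co}}\,\mathcal S$ are compact, and their elements have a common Lipschitz constant. Define the *nonconvexity radius*

$$\Lambda:=\max_{z\in\overline{\operatorname{co}}\,\mathcal S}\ \min_{y\in\mathcal S}\|y-z\|. \tag{3}$$

Thus, $\Lambda=0$ if and only if $\mathcal S$ is convex.

An *instance* consists of integers $N,K\ge1$, a stage cost $L(t,\mathbf y)$, a terminal cost $g(\mathbf y)$, and a constraint function $c(t,\mathbf y)$. These three functions are convex and $1$-Lipschitz in $\mathbf y\in\mathbb R^{pN}$ for the maximum norm. They are $K$-Lipschitz in $t$, and at most $K$ in absolute value at the origin. A typical $c$ is the distance to a convex set of allowed formations.

*Fleet OCP:* Find

$$\vartheta:=\min_{\mathbf y\in\mathcal S^N}\ J(\mathbf y),\qquad J(\mathbf y):=\int_0^TL(t,\mathbf y(t))\,dt+g(\mathbf y(T)), \tag{4}$$

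$$\text{subject to } c(t,\mathbf y(t))\le0,\quad t\in[0,T]. \tag{5}$$

The value is $\infty$ if (5) cannot be met. By compactness, $\vartheta$ is the limit as $\epsilon\to0+$ of the infimum over ordinary controls subject to $c\le\epsilon$, which is the value studied in [1]. Replacing $\mathcal S$ by $\overline{\operatorname{co}}\,\mathcal S$ gives a convex problem, whose value we denote by $\underline\vartheta\le\vartheta$.

A *$\lambda$-solution*, or a solution of accuracy $\lambda$, is a choice of initial states and controls whose outputs satisfy

$$\max_{t\in[0,T]}c(t,\mathbf y(t))\le\lambda,\qquad J(\mathbf y)\le\vartheta+(T+1)\lambda. \tag{6}$$

Both inequalities hold if every vehicle stays within $\lambda$ of an optimal trajectory.

## III. THE ACCURACY THRESHOLD

Section III-A states the results, and Section III-B develops two lemmas. Section III-C proves the lower bounds, and Section III-D gives the algorithm.

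### A. Main Results

*Theorem 1 (Convexification attains $\Lambda$):* Suppose Assumption 1 holds. Given an instance with $\underline\vartheta<\infty$ and a rational $\epsilon\in(0,1)$, Algorithm 1 returns a $(\Lambda+\epsilon)$-solution with piecewise constant controls. Its running time is polynomial in $N$, $K$, and $1/\epsilon$, where an evaluation of $L$, $g$, or $c$ counts as one step. If there is no state constraint, it also computes $\underline\vartheta$ to within $\epsilon$.

The degree of the polynomial depends on the vehicle. The algorithm does not need to know $\Lambda$.

*Theorem 2 (Lower bounds below $\Lambda$):* Suppose A1 and A2 hold, and let $0\le\lambda<\Lambda$. There are constants $K$, $k$, and $\kappa>0$, depending only on the vehicle and $\lambda$, for which the following statements hold with $L=g=0$.

1) Consider instances in which $c(t,\cdot)$ is the distance to a polytope
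$$\mathcal C(t)=\{\mathbf y\mid E\mathbf y\le b(t)\}. \tag{7}$$
Here, $E$ is a constant rational matrix with at most $k$ nonzero entries in each row, and $b$ is rational and piecewise linear. It is NP-hard to distinguish the case in which ordinary controls satisfy (5) exactly from the case in which no $\lambda$-solution exists.

2) Suppose $c$ is accessed through an oracle that returns its value and a subgradient in $\mathbf y$. A randomized algorithm that finds a $\lambda$-solution of every feasible instance with probability at least $1/2$, whichever subgradients are returned, needs at least $\frac12e^{\kappa N}-1$ queries.

*Remark 1:*

1) The function $c$ in (7) is evaluated by linear programming, so Theorem 1 applies to these instances. Under A3, piecewise constant controls can be checked by simulation. Hence, unless P = NP, no polynomial-time algorithm finds $\lambda$-solutions of all feasible instances for any $\lambda<\Lambda$.
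2) For fixed $\lambda>0$ and $K$, testing all $N$-tuples from a finite net of $\mathcal S$ finds a $\lambda$-solution with $2^{O(N)}$ queries. The query complexity is therefore polynomial for $\lambda>\Lambda$ and $2^{\Theta(N)}$ for $0<\lambda<\Lambda$.

The next theorem shows that the optimality of convexification does not depend on measuring error by (6).

*Theorem 3 (Every convexification gap is a hardness gap):* Suppose A1 and A2 hold. Fix an instance with $N_0$ vehicles, stage cost $L_0$, no terminal cost, and no state constraint. Denote its two values by $\underline\vartheta_0<\vartheta_0$. Consider fleets of $Q$ groups of $N_0$ vehicles, with stage cost

$$L(t,\mathbf y)=\min_{\mathbf d\in\mathcal D(t)}\frac1Q\sum_{i=1}^QL_0(t,\mathbf y_i+\mathbf d_i), \tag{8}$$

where $\mathbf y_i$ is the output of group $i$ and $\mathcal D(t)$ has the form (7). For every $0<\epsilon<(\vartheta_0-\underline\vartheta_0)/2$, it is NP-hard to distinguish $\vartheta\le\underline\vartheta_0+\epsilon$ from $\vartheta\ge\vartheta_0-\epsilon$.

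Operation (8) preserves convexity, nonnegativity, and the Lipschitz constant in $\mathbf y$. In any class of costs closed under it, no polynomial-time bound has a better worst-case gap than $\underline\vartheta$, unless P = NP.

### B. Two Lemmas

The first lemma replaces one vehicle by a graph. It combines a standard Euler scheme with the control decomposition in [1, Eq. (22)].

*Lemma 1 (Graph model):* Suppose Assumption 1 holds, and let $1/\delta$ be a large integer. In time polynomial in $1/\delta$, one can construct a directed graph with one layer for each time $t_j=jT\delta$ and a rational vector in $\mathbb R^p$ at each vertex. For a path $\gamma$ from the first layer to the last, let $Y_\gamma$ be the piecewise linear interpolation of its vectors. There is a constant $C_1$, depending only on the vehicle, such that:

1) every $y\in\mathcal S$ is within $C_1\delta$ of some $Y_\gamma$;
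2) each $\gamma$ specifies an initial state and a piecewise constant control whose output is within $C_1\delta$ of $Y_\gamma$.

*Proof:* All solutions of (2) stay in some ball. Let $B$ be a concentric ball whose radius is larger by one, and put $\tau=T\delta$. The first layer is a rational $\delta$-net of $X_0$, and each later layer is $\delta^2\mathbb Z^n\cap B$. Vertex $x$ carries a rational $\delta$-approximation of $h(x)$.

An edge label consists of points $a_0,\dots,a_n$ of a $\delta$-net of $A$ and nonnegative weights $\omega_0,\dots,\omega_n\in\delta\mathbb Z$ with sum one. The edge with this label leads from $x$ in layer $j$ to a lattice point within $2\delta^2$ of

$$x+\tau\sum_{l=0}^n\omega_lf(t_j,x,a_l). \tag{9}$$

It is omitted if that point is outside $B$. The graph has polynomial size.

For 2), start at the first vertex of $\gamma$, and apply each $a_l$ for time $\omega_l\tau$ in each step. Since $f$ is bounded and Lipschitz for $x\in B$, the distance $e_j$ between the state and the $j$th vertex satisfies

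$$e_{j+1}\le(1+C\delta)e_j+C\delta^2. \tag{10}$$

Hence, $e_j=O(\delta)$.

For 1), let $x(\cdot)$ solve (2), and suppose that a vertex $x_j$ at distance $e_j$ from $x(t_j)$ has been chosen. The mean velocity of $x(\cdot)$ on $[t_j,t_{j+1}]$ is within $O(\delta+e_j)$ of $F(t_j,x_j)$. By Carathéodory's theorem, some label approximates this velocity to within $O(\delta+e_j)$. Following that label gives (10) again. For small $\delta$, all chosen vertices remain in $B$. Both claims follow because $h$ and the trajectories are Lipschitz. ∎

The second lemma is the core of the lower bound. It constructs linear constraints that allow each vehicle to copy one of $m$ given trajectories if a formula is satisfiable. Otherwise, they force almost every vehicle toward the average of those trajectories.

We use the hardness of label cover, which follows from the PCP theorem [19] and parallel repetition [20] applied to the regular formulas of [21]. For every $\delta>0$, there are a constant $R$ and a polynomial-time algorithm that converts a 3-CNF formula into a biregular bipartite graph of bounded degree, with parts $U$ and $V$, and a map $\pi_{uv}:[R]\to[R]$ for each edge. A labeling $\ell:U\cup V\to[R]$ satisfies edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\delta$ of them.

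*Lemma 2 (Copy or average):* Fix Lipschitz curves $\zeta_1,\dots,\zeta_m:[0,T]\to\mathbb R^p$, with average $\bar\zeta$, and fix $\epsilon>0$. A polynomial-time algorithm converts any 3-CNF formula into an integer $N$ and nonempty polytopes $\mathcal C(t)\subset\mathbb R^{pN}$ of the form (7) with the following properties.

1) If the formula is satisfiable, there is a map $s:[N]\to[m]$ such that $(\zeta_{s(i)}(t))_{i\in[N]}\in\mathcal C(t)$ for all $t$.
2) If it is not, then for all $t$ and all $\mathbf z\in\mathcal C(t)$,
$$\frac1N\sum_{i=1}^N|z_i-\bar\zeta(t)|^2\le\epsilon^2. \tag{11}$$
3) The number of nonzero entries in each row of $E$, the maximum norm of the points of $\mathcal C(t)$, and the Hausdorff Lipschitz constant of $t\mapsto\mathcal C(t)$ are bounded independently of the formula.

*Proof:* Fix a rational $0<\eta\le\epsilon/3$ and rational piecewise linear curves $\tilde\zeta_s$ with $\|\tilde\zeta_s-\zeta_s\|\le\eta$. Fix an integer $\rho$ such that all $\zeta_s$ and $\tilde\zeta_s$ have norm at most $\rho-1$. These data are constants of the algorithm. Apply the label cover reduction with $\delta=\eta^2/(p\rho^2)$. Index the vehicles by the pairs $(u,\sigma)$, where $u\in U$ and $\sigma:[R]\to[m]$. Thus, $N=|U|m^R$.

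(i) Construction of a fixed polyhedron

Let $\mathbf r=(r_1,\dots,r_m)$ be a variable in $(\mathbb R^p)^m$. For each $v\in V$, define $P_v$ as the set of pairs $(\mathbf r,\mathbf z)$ for which the following auxiliary variables exist. There is a probability vector $w^v\in\mathbb R^R$. For each neighbor $u$ of $v$, there are a probability vector $w^{uv}\in\mathbb R^R$ and vectors $\xi^{uv}_{j,s}\in\mathbb R^p$, for $j\in[R]$ and $s\in[m]$, such that

$$w^{uv}_j\le w^v_{\pi_{uv}(j)},\qquad|\xi^{uv}_{j,s}|\le\rho\,w^{uv}_j, \tag{12}$$

$$\Big|\sum_{j}\xi^{uv}_{j,s}-r_s\Big|\le\eta,\qquad z_{u,\sigma}=\sum_{j}\xi^{uv}_{j,\sigma(j)} \tag{13}$$

for all $j$, $s$, and $\sigma$.

This linear system has bounded size. Fourier–Motzkin elimination therefore describes $P_v$ by a bounded number of inequalities, each in a bounded number of variables. Put

$$P(\mathbf r):=\{\mathbf z\mid(\mathbf r,\mathbf z)\in P_v\text{ for all }v\in V\}.$$

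The graph of $P$ is convex. By (12) and (13), every $\mathbf z\in P(\mathbf r)$ satisfies $|\mathbf z|\le\rho$.

(ii) The satisfiable case

Let $\ell$ satisfy all edges, and suppose $|\mathbf r'|\le\rho$ and $|\mathbf r'-\mathbf r|\le\eta$. Take $w^v$ and $w^{uv}$ to be the unit vectors at $\ell(v)$ and $\ell(u)$. Set $\xi^{uv}_{\ell(u),s}=r'_s$, and set the other $\xi^{uv}_{j,s}$ to zero. Then (12) and (13) hold, and

$$\big(r'_{\sigma(\ell(u))}\big)_{u,\sigma}\in P(\mathbf r). \tag{14}$$

(iii) The unsatisfiable case

Let $\mathbf z\in P(\mathbf r)$, and fix auxiliary variables for each $v$. Let $I_{u,j}$ be the largest change of $z_{u,\sigma}$, in the maximum norm, that results from changing only $\sigma(j)$. This number depends only on $\mathbf z$. For every neighbor $v$ of $u$, (12) and (13) give

$$I_{u,j}=\max_{s,s'}|\xi^{uv}_{j,s}-\xi^{uv}_{j,s'}|\le2\rho\,w^{uv}_j. \tag{15}$$

In particular, $\sum_jI_{u,j}\le2\rho$. Let $\ell(u)$ be an index $j$ that maximizes $I_{u,j}$.

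Choose $\sigma$ uniformly at random. By (13), each coordinate of $z_{u,\sigma}$ is a sum of $R$ independent terms, and term $j$ ranges over an interval of length at most $I_{u,j}$. Hence, for every edge $uv$,

$$\mathbb E_\sigma|z_{u,\sigma}-\mathbb E_\sigma z_{u,\sigma}|^2\le\frac p4\sum_jI_{u,j}^2\le\frac{p\rho}2I_{u,\ell(u)}\le p\rho^2\,w^v_{\pi_{uv}(\ell(u))}. \tag{16}$$

Now label each $v$ at random with distribution $w^v$. The last factor in (16) is the probability that edge $uv$ is satisfied. Its average over the edges is therefore at most $\delta$. Since all vertices of $U$ have the same degree, the average over $u$ of the left-hand side is at most $p\rho^2\delta=\eta^2$.

Moreover, $\mathbb E_\sigma z_{u,\sigma}=\frac1m\sum_s\sum_j\xi^{uv}_{j,s}$ is within $\eta$ of $\bar r:=\frac1m\sum_sr_s$. Consequently,

$$\Big(\frac1N\sum_{u,\sigma}|z_{u,\sigma}-\bar r|^2\Big)^{1/2}\le2\eta. \tag{17}$$

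(iv) Dependence on time

Use linear programming to test whether $P(\mathbf r)$ is nonempty at each of the $2^{mp}$ vertices of the cube $|\mathbf r|\le\rho$. If a test fails, (14) shows that the formula is unsatisfiable. In that case, return $N=1$ and the single point $\mathcal C(t)=\{\frac1m\sum_s\tilde\zeta_s(t)\}$.

Otherwise, $P$ is nonempty on the whole cube, and we return

$$\mathcal C(t):=P(\tilde\zeta_1(t),\dots,\tilde\zeta_m(t)).$$

This has the form (7). Property 1) follows from (14) with $r'_s=\zeta_s(t)$. Property 2) follows from (17), because $|\bar r-\bar\zeta(t)|\le\eta$.

It remains to bound the Lipschitz constant. Let $|\mathbf r|\le\rho-1$, $\mathbf z\in P(\mathbf r)$, $|\mathbf e|=1$, and $0\le\theta\le1$. Choose $\mathbf z'\in P(\mathbf r+\mathbf e)$. Then $(1-\theta)\mathbf z+\theta\mathbf z'$ belongs to $P(\mathbf r+\theta\mathbf e)$ and is within $2\rho\theta$ of $\mathbf z$. Thus, $P$ is $2\rho$-Lipschitz on the cube $|\mathbf r|\le\rho-1$, which proves 3). ∎

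The auxiliary variables in (12) and (13) may be chosen afresh at every time. This does not help the fleet, because (16) bounds the variance at each time separately.

### C. Proofs of the Lower Bounds

*Proof of Theorem 2:* Put $\beta=(\Lambda-\lambda)/4$. Averages of outputs of (1), with repetitions allowed, are dense in $\overline{\operatorname{co}}\,\mathcal S$. We can therefore choose outputs $\zeta_1,\dots,\zeta_m$ of (1) whose average satisfies $\operatorname{dist}(\bar\zeta,\mathcal S)\ge\Lambda-\beta$. By the common Lipschitz bound, there is a finite set of times $\mathcal T$ such that

$$\max_{t\in\mathcal T}|y(t)-\bar\zeta(t)|\ge\Lambda-2\beta\quad\text{for all }y\in\mathcal S. \tag{18}$$

Fix $\epsilon>0$ with $\epsilon^2\,\#\mathcal T<\beta^2$.

(i) Sets satisfying (11) admit no $\lambda$-solution

Let $\mathcal C(t)$ be compact sets satisfying (11). Suppose that $\mathbf y\in\mathcal S^N$ and that, for each $t\in\mathcal T$, some $\mathbf z(t)\in\mathcal C(t)$ has $|\mathbf y(t)-\mathbf z(t)|\le\lambda$. By Markov's inequality, the fraction of indices $i$ with $|z_i(t)-\bar\zeta(t)|>\beta$ for some $t\in\mathcal T$ is at most $\epsilon^2\,\#\mathcal T/\beta^2<1$. Any other index satisfies

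$$\max_{t\in\mathcal T}|y_i(t)-\bar\zeta(t)|\le\lambda+\beta=\Lambda-3\beta,$$

which contradicts (18).

(ii) NP-hardness

Apply Lemma 2 to $\zeta_1,\dots,\zeta_m$ and $\epsilon$, and set $c(t,\mathbf y)=\operatorname{dist}(\mathbf y,\mathcal C(t))$. Property 3) supplies $K$ and $k$. If the formula is satisfiable, vehicle $i$ uses the initial state and control that generate $\zeta_{s(i)}$, and (5) holds exactly. Otherwise, (i) shows that no $\lambda$-solution exists.

(iii) Query complexity

We use a resisting oracle, as in [22]. Let $\rho>0$ bound all $\|\zeta_s\|$, and let $\bar{\boldsymbol\zeta}$ consist of $N$ copies of $\bar\zeta$. Define

$$D:=\{\mathbf v\in\mathbb R^{pN}\mid|\mathbf v|\le2\rho,\ |\mathbf v|_2\le\epsilon\sqrt N\}.$$

For $s\in[m]^N$, put $\mathbf v_s(t)=(\zeta_{s(i)}(t)-\bar\zeta(t))_{i\in[N]}$ and

$$c_0(t,\mathbf y):=\operatorname{dist}(\mathbf y-\bar{\boldsymbol\zeta}(t),D),$$

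$$c_s(t,\mathbf y):=\operatorname{dist}\big(\mathbf y-\bar{\boldsymbol\zeta}(t),\operatorname{co}(D\cup\{\mathbf v_s(t)\})\big).$$

These functions define instances with $K$ independent of $N$. Each $c_s$ is feasible. By (i), $c_0$ has no $\lambda$-solution.

The support function of the intersection $D$ is the infimal convolution

$$H_D(\mathbf q)=\min_{\mathbf q'+\mathbf q''=\mathbf q}\big[\,2\rho|\mathbf q'|_1+\epsilon\sqrt N|\mathbf q''|_2\,\big]. \tag{19}$$

Fix a query $(t,\mathbf y)$. Let $\mathbf q$ attain the maximum in

$$c_0(t,\mathbf y)=\max_{|\mathbf q|_1\le1}\big[\,\mathbf q\cdot(\mathbf y-\bar{\boldsymbol\zeta}(t))-H_D(\mathbf q)\,\big].$$

The same formula holds for $c_s$, with $H_D(\mathbf q)$ replaced by $\max\{H_D(\mathbf q),\mathbf q\cdot\mathbf v_s(t)\}$. Thus, if $\mathbf q\cdot\mathbf v_s(t)\le H_D(\mathbf q)$, the two functions have the same value at the query, and $\mathbf q$ is a subgradient of both. In that event, the oracle for $c_s$ gives the same answer as the oracle for $c_0$.

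Choose $s$ uniformly at random, and split $\mathbf q$ optimally in (19). We always have $\mathbf q'\cdot\mathbf v_s(t)\le2\rho|\mathbf q'|_1$. The product $\mathbf q''\cdot\mathbf v_s(t)$ is a sum of $N$ independent centered terms, of which the $i$th is at most $2\rho\sqrt p\,|q''_i|_2$ in absolute value. Hoeffding's inequality gives

$$\mathbb P\{\mathbf q\cdot\mathbf v_s(t)>H_D(\mathbf q)\}\le e^{-\kappa N},\qquad\kappa:=\frac{\epsilon^2}{8p\rho^2}. \tag{20}$$

Fix the random choices of an algorithm that makes at most $n_q$ queries, and run it on $c_0$. If it returns controls, their output violates $c_0\le\lambda$ at some time. Count that time and output value as one more query. By (20), with probability at least $1-(n_q+1)e^{-\kappa N}$, the run on $c_s$ is identical and also fails. Averaging over the random choices shows that success probability $1/2$ requires $n_q+1\ge\frac12e^{\kappa N}$. ∎

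*Proof of Theorem 3:* Regard a group as one vehicle, with trajectory set $\mathcal S^{N_0}$ and cost $J_0$. The closed convex hull of this set is $(\overline{\operatorname{co}}\,\mathcal S)^{N_0}$. Hence, some group trajectories $\zeta_1,\dots,\zeta_m$ have an average with $J_0(\bar\zeta)\le\underline\vartheta_0+\epsilon/2$.

Put $\epsilon'=\epsilon/(2T)$, and fix a rational piecewise linear $\hat\zeta$ within $\epsilon'$ of $\bar\zeta$. Apply Lemma 2 with tolerance $\epsilon'$, and let $Q$ be the number of groups that it produces. Define

$$\mathcal D(t):=(\hat\zeta(t),\dots,\hat\zeta(t))-\mathcal C(t).$$

If the formula is satisfiable, the fleet can stay in $\mathcal C(t)$. Choosing $\mathbf d_i=\hat\zeta(t)-\mathbf y_i(t)$ in (8) gives $\vartheta\le J_0(\hat\zeta)\le\underline\vartheta_0+\epsilon$.

Otherwise, (11) gives $\frac1Q\sum_i|\mathbf d_i|\le2\epsilon'$ for every $\mathbf d\in\mathcal D(t)$. Since $L_0$ is $1$-Lipschitz, every fleet trajectory costs at least $\frac1Q\sum_iJ_0(\mathbf y_i)-2T\epsilon'\ge\vartheta_0-\epsilon$. ∎

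### D. Algorithm

Let $\phi$ be a unit flow from the first layer to the last in the graph of Lemma 1. Let $z_\phi$ be the piecewise linear curve whose value at $t_j$ is the flow-weighted mean of the vectors in layer $j$. This curve is linear in $\phi$. By path decomposition, the curves $z_\phi$ are exactly the convex combinations of the curves $Y_\gamma$.

For $N$ flows $\boldsymbol\phi$, define

$$J_\delta(\boldsymbol\phi):=T\delta\sum_{j<1/\delta}L(t_j,\mathbf z_{\boldsymbol\phi}(t_j))+g(\mathbf z_{\boldsymbol\phi}(T)),\qquad c_\delta(\boldsymbol\phi):=\max_jc(t_j,\mathbf z_{\boldsymbol\phi}(t_j)).$$

Both functions are convex. The oscillation of $J_\delta$ is at most $\Omega-1$ for a constant $\Omega$ that depends only on the vehicle. Put $\eta=C_2(1+K)\delta$, where $C_2$ is a sufficiently large constant that also depends only on the vehicle.

---

**Algorithm 1:** Convexification and Tracking.

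1: **Output:** an initial state and a control for each vehicle

2: Choose $\delta$ so that $\eta$ is a small fixed multiple of $\epsilon$, and construct the graph of Lemma 1

3: Over $N$-tuples of unit flows, minimize to within $\eta$ the convex function
$$J_\delta+(\Omega/\eta)\max\{c_\delta-\eta,0\} \tag{21}$$

4: For each $i$, find a path $\gamma_i$ that minimizes $\max_j|Y_{\gamma_i}(t_j)-z_{\phi_i}(t_j)|$

5: Return the initial states and controls specified by the paths $\gamma_i$

---

*Proof of Theorem 1:* Line 3 minimizes a Lipschitz convex function over a rational polytope of polynomial size. The ellipsoid method does this in polynomial time from function evaluations [23]. Line 4 is a bottleneck path problem in an acyclic graph, which dynamic programming solves in polynomial time.

By Lemma 1, the set of curves $z_\phi$ is within Hausdorff distance $C_1\delta$ of $\overline{\operatorname{co}}\,\mathcal S$. Suppose that $\mathbf z\in(\overline{\operatorname{co}}\,\mathcal S)^N$ and $\|\mathbf z-\mathbf z_{\boldsymbol\phi}\|\le C_1\delta$. For large $C_2$, the Lipschitz bounds give

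$$|J_\delta(\boldsymbol\phi)-J(\mathbf z)|\le\eta,\qquad\big|c_\delta(\boldsymbol\phi)-\max_tc(t,\mathbf z(t))\big|\le\eta. \tag{22}$$

Applying (22) to a minimizer of the convexified problem yields flows with zero penalty in (21) and with $J_\delta\le\underline\vartheta+\eta$. The flows computed on line 3 therefore have $J_\delta\le\underline\vartheta+2\eta$. Their penalty is at most $\Omega-1+\eta\le\Omega$, so $c_\delta\le2\eta$.

Choose $\mathbf z\in(\overline{\operatorname{co}}\,\mathcal S)^N$ within $C_1\delta$ of the computed curves. By (22),

$$J(\mathbf z)\le\underline\vartheta+3\eta,\qquad\max_tc(t,\mathbf z(t))\le3\eta. \tag{23}$$

By (3), each $z_i$ is within $\Lambda$ of $\mathcal S$. Some path is therefore within $\Lambda+2C_1\delta$ of $z_{\phi_i}$, and so is the path found on line 4. The output of the returned control is within $\Lambda+4C_1\delta$ of $z_i$. Together with (23) and $\underline\vartheta\le\vartheta$, this proves (6) with $\lambda=\Lambda+\epsilon$.

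If there is no state constraint, then $J(\mathbf z)\ge\underline\vartheta$. The computed $J_\delta$ is then within $2\eta$ of $\underline\vartheta$. ∎

Replacing the maximum in line 4 by a sum gives a sharp threshold for average costs. Define

$$\Lambda_1:=\max_{z\in\overline{\operatorname{co}}\,\mathcal S}\ \min_{y\in\mathcal S}\int_0^T|y(t)-z(t)|\,dt.$$

*Corollary 1:* Suppose Assumption 1 holds. Consider instances with no terminal cost or state constraint, in which $L$ is $1$-Lipschitz for the norm $\frac1N\sum_i|y_i|$. Controls of cost at most $\vartheta+\Lambda_1+\epsilon$ can be found in time polynomial in $N$, $K$, and $1/\epsilon$. For every $0\le\lambda<\Lambda_1$, it is NP-hard to compute an interval of length $\lambda$ that contains $\vartheta$.

*Proof:* With a sum in line 4, the preceding proof gives $\int_0^T|y_i-z_i|\,dt\le\Lambda_1+O(\delta)$ for each $i$. This proves the first claim. For the second, apply Theorem 3 with $N_0=1$ and $L_0(t,y)=|y-\hat z(t)|$, where $\hat z$ is a rational piecewise linear approximation of a maximizer in the definition of $\Lambda_1$. Then $\underline\vartheta_0$ and $\vartheta_0$ are arbitrarily close to $0$ and $\Lambda_1$. The cost (8) has the required Lipschitz property and is evaluated by linear programming. ∎

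## IV. CONVEXITY ANALYSIS

Theorems 1 and 2 give a dichotomy. If $\mathcal S$ is convex, the fleet OCP can be solved to every accuracy in polynomial time. Otherwise, some fixed accuracy is NP-hard. This section expresses the dichotomy in terms of the dynamics.

Let $X(t)$ be the set of states reached by (2) at time $t$, and put

$$G(t):=\{(x,v)\mid x\in X(t),\ v\in F(t,x)\}.$$

Up to a sign, this is the set in [1, Eq. (54)], restricted to reachable states. We call $f$ *accessible* if, for each $0<t<T$, every state is an interior point of the set reached at time $t$ from some single initial state. The proof below uses the familiar link between convex dynamics and Hamiltonians that are concave in the state [24].

*Theorem 4 (Vehicles with $\Lambda=0$):* Suppose A1 and A2 hold. Suppose also that either $h(x)=x$, or the state is $x=(y,\dot y,\dots,y^{(l)})$ and the output is $y$.

1) $\Lambda=0$ if and only if $G(t)$ is convex for every $t\in[0,T)$.
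2) $\Lambda=0$ for every rational box $X_0$ if and only if there are matrices $M(t)$ and compact convex sets $W(t)$ such that
$$F(t,x)=M(t)x+W(t)\quad\text{for all }(t,x)\in[0,T]\times\mathbb R^n. \tag{24}$$
3) If $f$ is accessible, statement 2) remains true when only single rational points $X_0$ are considered.

*Proof:* For both choices of output, the map from state trajectories to output trajectories is linear and injective. We may therefore take $h(x)=x$.

(i) Proof of 1)

If every $G(t)$ is convex, a convex combination of solutions of (2) again solves (2).

Conversely, let $\mathcal S$ be convex, and take $(x,v),(x',v')\in G(t)$. Reach $x$ and $x'$ at time $t$. Continue each trajectory with a constant convex combination of controls, chosen so that the right derivatives at $t$ are $v$ and $v'$. Any convex combination of the two trajectories solves (2) and has a right derivative at $t$. Since $F$ is continuous with closed convex values, that derivative belongs to $F$ at the corresponding point. Hence, $G(t)$ is convex.

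(ii) Proof of 2)

Condition (24) makes the solution set of (2) convex. For the converse, define

$$H(t,x,q):=\max_{v\in F(t,x)}q\cdot v.$$

Fix $t<T$ and a ball in $\mathbb R^n$. The backward flow of a constant control maps this ball into a bounded set at time zero. Thus, $X(t)$ contains the ball when $X_0$ is large enough. By 1), $H(t,\cdot,q)$ is concave on every ball, and therefore on $\mathbb R^n$. By continuity, this also holds at $t=T$.

The function $H(t,\cdot,q)+H(t,\cdot,-q)$ is concave and nonnegative on $\mathbb R^n$, so it is constant. Both summands are therefore affine, and we can write

$$H(t,x,q)=H(t,0,q)+\mu(t,q)\cdot x.$$

For each $x$, the function $q\mapsto\mu(t,q)\cdot x=\lim_{\theta\to\infty}H(t,\theta x,q)/\theta$ is sublinear. Its negative is sublinear too, as we see by replacing $x$ by $-x$. Hence, $\mu(t,q)=M(t)^\top q$ for a matrix $M(t)$. Equality of support functions gives (24) with $W(t)=F(t,0)$.

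(iii) Proof of 3)

By Grönwall's inequality, $\mathcal S$ and $\Lambda$ depend continuously on the initial point. If $\Lambda$ vanishes at all rational points, it vanishes at all points. Accessibility and 1) then show that $H(t,\cdot,q)$ is concave near every state for $0<t<T$. It is therefore concave on $\mathbb R^n$, and by continuity for every $t\in[0,T]$. The rest of (ii) applies. ∎

Condition (24) says that the vehicle has the same relaxation as a system that is affine in the state, with an additive control term. This is the structure assumed in [1, Lemmas 3 and 4].

*Corollary 2 (Limit of the affine class):* Suppose that Assumption 1 holds, that the output is as in Theorem 4, and that P ≠ NP. The fleet OCP can be solved to every fixed positive accuracy in polynomial time, for every rational box of initial states, if and only if (24) holds. For accessible $f$, the same is true with fixed initial states.

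*Proof:* Combine Theorems 1, 2, and 4. ∎

*Remark 2:* Dynamics that is merely convex in the state does not suffice. For $\dot x=\sqrt{1+x^2}+a$, with $|a|\le1$ and $x(0)=0$, the set $X(t)$ is a nondegenerate interval when $t>0$. The upper boundary of $G(t)$ is the graph of a strictly convex function, so $\Lambda>0$. This is consistent with the tractability of convex-monotone systems [25], for which the costs are also required to be monotone.

## V. EXAMPLES

We consider three planar vehicles. In each case, the initial state is the origin and the output is the position.

*1) Thrust vehicle with a rate limit:* The vehicle in [1, Sec. V] obeys $\ddot y=a_1(\cos\psi,\sin\psi)$ with $|a_1|\le2$, and the angle $\psi$ is a control. It satisfies (24), so $\Lambda=0$. Its near-optimal controls may chatter. A natural remedy is to make $\psi$ a state and to impose $|\dot\psi|\le\omega$ instead of the angle bound.

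The controls $(a_1,\dot\psi)=\pm(2,\omega)$ then give two trajectories whose average has acceleration $(0,2\sin\omega t)$. For $0<t<\pi/(2\omega)$, every trajectory has $|\psi|<\pi/2$. Zero horizontal acceleration therefore forces zero thrust, and the average is not in $\mathcal S$. Thus, every finite rate limit gives $\Lambda>0$, and solving the fleet OCP to arbitrary accuracy becomes NP-hard.

*2) A nonlinear vehicle with $\Lambda=0$:* Let

$$\ddot y=\max\{0,1-|\dot y|_2^2\}\,a,\qquad|a|_2\le1.$$

Starting from rest, the speed stays below one. The trajectories are therefore the curves from rest that satisfy $|\ddot y|_2+|\dot y|_2^2\le1$ almost everywhere. This is a convex condition, so Theorem 1 gives arbitrary accuracy although (24) fails. The example shows why Theorem 4 distinguishes one initial set from all initial sets.

*3) Dubins car:* Let $\dot y=(\cos\psi,\sin\psi)$ and $|\dot\psi|\le1/r$, where $r$ is the turning radius.

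*Proposition 1:* For every $T\ge\pi r$, the Dubins car satisfies $\sqrt2\,r\le\Lambda\le18r$.

*Proof:* The average of the sharpest left and right turns is $z(t)=(r\sin(t/r),0)$, which vanishes at $t=\pi r$. For any trajectory, the component of $y(\pi r)$ along the heading at time $\pi r/2$ is at least

$$\int_0^{\pi r}\cos\Big(\frac tr-\frac\pi2\Big)dt=2r.$$

Hence, $\|y-z\|\ge\sqrt2\,r$.

For the upper bound, let $z\in\overline{\operatorname{co}}\,\mathcal S$. This curve starts at the origin and has speed at most one. Put $d=|z-y|_2$, so that $|\dot d|\le2$. While $d\ge4r$, the line of sight from $y$ to $z$ turns at a rate of at most $2/d\le1/(2r)$.

Drive straight until $d=5r$. Then turn at the full rate toward the line of sight. The angle between the heading and that line decreases at a rate of at least $1/(2r)$, so it vanishes within time $2\pi r$. During this turn, $d\le(5+4\pi)r$. Afterward, keep pointing at $z$, which is admissible and gives $\dot d\le0$. Whenever $d$ falls to $4r$ during the turn or the pursuit, return to driving straight.

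Each completed straight phase lasts at least $r/2$, so there are finitely many phases. Throughout, $d\le(5+4\pi)r<18r$. ∎

For rational $r$, a fleet of Dubins cars can therefore be coordinated to within $18$ turning radii in polynomial time, on any fixed horizon $T\ge\pi r$. Guaranteeing any accuracy below $\sqrt2$ turning radii is NP-hard.

## VI. CONCLUSION

For fleets of a fixed vehicle satisfying Assumption 1, with convex Lipschitz coupling, the nonconvexity radius $\Lambda$ is the exact threshold of polynomial-time accuracy unless P = NP. Convexification and tracking attain every accuracy above it. Every accuracy below it is NP-hard and has exponential query complexity. For full-state or position outputs, the threshold vanishes for all boxes of initial states precisely when the relaxed dynamics has the affine form used in [1].

These are worst-case results. The hard constraints each involve a bounded but possibly large number of vehicles, so the theorems do not settle the case of purely pairwise coupling. They also leave open the complexity at accuracy exactly $\Lambda$.

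## REFERENCES

[1] D. Lee, S. A. Deka, and C. J. Tomlin, "Convexifying state-constrained optimal control problem," *IEEE Trans. Autom. Control*, vol. 68, no. 9, 2023.

[2] A. Altarovici, O. Bokanowski, and H. Zidani, "A general Hamilton–Jacobi framework for non-linear state-constrained control problems," *ESAIM: Control Optim. Calc. Var.*, vol. 19, no. 2, pp. 337–357, 2013.

[3] Y. Mao, M. Szmuk, and B. Açıkmeşe, "Successive convexification of non-convex optimal control problems and its convergence properties," in *Proc. IEEE Conf. Decis. Control*, 2016, pp. 3636–3641.

[4] B. Açıkmeşe and L. Blackmore, "Lossless convexification of a class of optimal control problems with non-convex control constraints," *Automatica*, vol. 47, no. 2, pp. 341–347, 2011.

[5] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, no. 3, pp. 225–245, 1976.

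[6] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, "Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution," *SIAM J. Optim.*, vol. 33, no. 4, 2023.

[7] R. Vinter, "Convex duality and nonlinear optimal control," *SIAM J. Control Optim.*, vol. 31, no. 2, pp. 518–538, 1993.

[8] J. B. Lasserre, D. Henrion, C. Prieur, and E. Trélat, "Nonlinear optimal control via occupation measures and LMI-relaxations," *SIAM J. Control Optim.*, vol. 47, no. 4, pp. 1643–1666, 2008.

[9] D. Yu, S. You, and C. Pei, "Convexifying mean-field control: An occupation-measure and Frank–Wolfe approach," 2026, *arXiv:2607.22678*.

[10] S. L. Herbert, M. Chen, S. Han, S. Bansal, J. F. Fisac, and C. J. Tomlin, "FaSTrack: A modular framework for fast and guaranteed safe motion planning," in *Proc. IEEE Conf. Decis. Control*, 2017.

[11] M. Fradelizi, M. Madiman, A. Marsiglietti, and A. Zvavitch, "The convexification effect of Minkowski summation," *EMS Surv. Math. Sci.*, vol. 5, pp. 1–64, 2018.

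[12] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, vol. 36, no. 9, pp. 1249–1274, 2000.

[13] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity*, vol. 5, no. 4, pp. 466–488, 1989.

[14] M. Bodirsky, P. Jonsson, and T. von Oertzen, "Essential convexity and complexity of semi-algebraic constraints," *Log. Methods Comput. Sci.*, vol. 8, no. 4, 2012.

[15] P. Austrin, V. Guruswami, and J. Håstad, "$(2+\varepsilon)$-Sat is NP-hard," *SIAM J. Comput.*, vol. 46, no. 5, pp. 1554–1573, 2017.

[16] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" in *Proc. ACM Symp. Theory Comput.*, 2008, pp. 245–254.

[17] M. Bellare, O. Goldreich, and M. Sudan, "Free bits, PCPs, and nonapproximability—Towards tight results," *SIAM J. Comput.*, vol. 27, no. 3, pp. 804–915, 1998.

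[18] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Berlin, Germany: Springer, 1984.

[19] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, no. 3, pp. 501–555, 1998.

[20] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, pp. 763–803, 1998.

[21] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, vol. 45, no. 4, pp. 634–652, 1998.

[22] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York, NY, USA: Wiley, 1983.

[23] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin, Germany: Springer, 1988.

[24] R. T. Rockafellar, "Generalized Hamiltonian equations for convex problems of Lagrange," *Pacific J. Math.*, vol. 33, no. 2, pp. 411–427, 1970.

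[25] A. Rantzer and B. Bernhardsson, "Control of convex-monotone systems," in *Proc. IEEE Conf. Decis. Control*, 2014.
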